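# Tree Approximation and Encoding with an Unknown $L_p$ Metric

Claude

*Autonomous unpublished manuscript*

For each fixed $p$, tree-based wavelet encoders attain the optimal distortion rate on the tree spaces $\mathcal B_\lambda(L_p)$. We ask whether one bitstream can do so for all $1\le p<\infty$. Working on the torus, we show that it cannot: the exponents at which an encoder is optimal for every $\lambda$ form an at most countable set. The price of serving every $p$ with $n$ bits is a factor $\log n$ in the bit budget, and $\sqrt{\log n}$ for uniformly bounded functions. One progressive encoder attains both orders, and no encoder lowers either of them, for every $\lambda$, on a set of exponents of positive measure. For an individual function, one tree with $O(n^{3/2})$ nodes matches the best $n$-node tree in every $L_p$, $1<p<\infty$, up to a constant depending on $p$. The exponent $3/2$ is sharp.

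*Key Words:* compression; tree approximation; universal encoding; Kolmogorov entropy; packing dimension.

## 1. INTRODUCTION

A signal is usually compressed once and used many times, and its users need not agree on how to measure error. This matters in nonlinear wavelet approximation, because the metric decides which coefficients are worth keeping. We determine here what it costs to encode a function before the $L_p$ metric has been chosen.

### 1.1. Background and Motivation

We work on the torus $\Omega=[0,1)^d$, and $\log$ is taken to base two. Let $\mathcal D_j$ be the set of dyadic subcubes of sidelength $2^{-j}$, which we call the cubes of level $j$, and let $\mathcal D:=\bigcup_{j\ge0}\mathcal D_j$. We write wavelet expansions as
$$f=\sum_{I\in\mathcal D}\sum_v c_I^v(f)\psi_I^v,$$
with the wavelets scaled for $L_\infty$ (see Section 2). Put
$$c_I(f):=\max_v|c_I^v(f)|,\qquad a_{I,p}(f):=|I|^{1/p}c_I(f).$$

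A *tree* is a subset of $\mathcal D$ that contains all ancestors of its members. Let $\mathcal T_p(f,\eta)$ be the smallest tree containing every $I$ with $a_{I,p}(f)\ge\eta$. For $1\le p<\infty$ and $r>0$, define
$$U_{p,r}:=\{f\in L_p:\ \#\mathcal T_p(f,\eta)\le\eta^{-\lambda}\text{ for all }\eta>0\},\qquad \frac1\lambda=r+\frac1p. \tag{1.1}$$
This is the unit ball of the space $\mathcal B_\lambda(L_p)$ of Cohen, Dahmen, Daubechies, and DeVore [4]. Since images are bounded, we also consider
$$V_{p,r}:=\{f\in U_{p,r}:\ \|f\|_\infty\le1\}.$$

For each $p$, the encoder of [4, Theorem 7.1] achieves with $n$ bits the optimal distortion $O(n^{-r})$ on $U_{p,r}$, for all $r$ at once. Its authors note that it needs a prescribed metric, whereas the procedures of Birgé and Massart [3] for Besov balls do not.

On Besov balls the distinction is harmless. A Besov ball strictly above the critical line for $L_p$ is also above it for some rational $p'>p$. It therefore lies in a multiple of $U_{p',r}$, with the same rate $r$ [4, Theorem 4.1], and it suffices to interleave the encoders for rational exponents. The tree spaces leave no such room in $p$. Can one encoder nevertheless be optimal on all of them?

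### 1.2. The Price of Universality

An *encoder* $E$ is any sequence of maps $E_n:L_1\to\{0,1\}^n$. It is *progressive* if $E_nf$ is always a prefix of $E_{n+1}f$.

**THEOREM 1.1.** *There are a progressive encoder $E$ and decoders $D_n$, independent of $p$ and $r$, such that for all $1\le p<\infty$, $r>0$, $\rho>0$, and $n\ge2$,*
$$\|f-D_nE_nf\|_p\le C\,(n/\log n)^{-r},\qquad f\in\rho U_{p,r}, \tag{1.2}$$
$$\|f-D_nE_nf\|_p\le C\,\big(n/\sqrt{\log n}\big)^{-r},\qquad f\in\rho V_{p,r}, \tag{1.3}$$
*with $C$ independent of $f$ and $n$.*

*Moreover, let $\mathcal P_0\subset[1,\infty)$ be countable, let $0<\gamma<1/2$, and let $\mathcal P_1\subset[1,\infty)$ have packing dimension less than $\gamma/(1-\gamma)$. Then $E$ can be chosen so that $\log n$ in (1.2) may be replaced by $1$ for $p\in\mathcal P_0$, and $\sqrt{\log n}$ in (1.3) by $(\log n)^\gamma$ for $p\in\mathcal P_1$.*

In the converse we allow the decoder to know both the metric and the class. Let
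$$\mathbf D_n(K,E)_p:=\inf_{D:\{0,1\}^n\to L_p}\ \sup_{f\in K}\|f-DE_nf\|_p .$$
For a sequence $w(n)\ge1$, let $\mathcal P_U(E,w)$ be the set of $p\in[1,\infty)$ such that
$$\mathbf D_n(U_{p,r},E)_p=O\big((n/w(n))^{-r}\big)\quad\text{for every }r>0. \tag{1.4}$$
The implied constants may depend on $p$ and $r$ in any way. Define $\mathcal P_V(E,w)$ in the same way from $V_{p,r}$. It contains $\mathcal P_U(E,w)$.

**THEOREM 1.2.** *Let $E$ be any encoder.*

(i) *The set $\mathcal P_V(E,1)$ is at most countable.*

(ii) *If $w(n)=o(\log n)$, then $\mathcal P_U(E,w)$ has packing dimension zero.*

(iii) *If $w(n)=o(\sqrt{\log n})$, then $\mathcal P_V(E,w)$ has measure zero and is of the first category.*

(iv) *If $w(n)=(\log n)^\gamma$ for $n\ge2$, with $0<\gamma<1/2$, then $\mathcal P_V(E,w)$ has packing dimension at most $\gamma/(1-\gamma)$.*

Thus a set of exponents can be served without loss if and only if it is at most countable. For bounded functions and a set of packing dimension $\alpha$, the infimum of the attainable powers of $\log n$ is $\alpha/(1+\alpha)$.

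There is a parallel question for individual functions. Let $\sigma_n(f)_p$ be the $L_p$ distance from $f$ to the wavelet sums involving at most $n$ cubes. Let $t_n(f)_p$ be the same distance when the cubes must form a tree. We write $f_\Lambda$ for the part of the expansion of $f$ indexed by $\Lambda\subset\mathcal D$, and say that $f$ has *depth* $J$ if it involves only levels $j<J$.

**THEOREM 1.3.** (i) *For every $f\in L_1$ and $n\ge1$ there is a tree $\mathcal T$ with $\#\mathcal T\le Cn^{3/2}$ such that*
$$\|f-f_{\mathcal T}\|_p\le C_p\,t_n(f)_p$$
*for all $1<p<\infty$ with $f\in L_p$.*

(ii) *If $f$ has depth $J$, one can take $\#\mathcal T\le Cn\sqrt J$. There is then also a set $\Lambda$ with $\#\Lambda\le Cn\sqrt J$ such that*
$$\|f-f_\Lambda\|_p\le C_p\,\sigma_n(f)_p\quad(1<p<\infty),\qquad \|f-f_\Lambda\|_p\le CJ\sigma_n(f)_p\quad(1\le p\le\infty).$$

(iii) *Let $A\ge2$ and $4\le n\le2^{dJ/2}$. There is an $f$ of depth $J$ such that every $g$ satisfying $\|f-g\|_p\le A\sigma_n(f)_p$ for all $p\in[2,4]$ involves at least $cn\sqrt{J/\log A}$ cubes. The corresponding statement holds for $t_n$, with the bound $cn\sqrt{\min(J,n)/\log A}$.*

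*Here $c>0$ and $C$ depend only on the basis, and $C_p$ also on $p$.*

The closest earlier result we know is due to Guha and Harb [7, Section III.A]. For signals of length $N=2^J$ they keep $n(\log N)^2$ coefficients and come within a factor $O(\log N)$ of $\sigma_n$ for all $p$. (The introduction of their preprint states $O(n\log N)$ coefficients.) For the Haar system, where the two settings coincide, Theorem 1.3 lowers the count to $O(n\sqrt{\log N})$. It also makes the factor constant for each $1<p<\infty$, and shows that this count is necessary for a constant factor.

Near best trees for one fixed metric are studied in [2]. Mismatched or variable distortion measures are considered for memoryless sources in [8, 10], although in [8] the encoder is told the measure. We know of no earlier lower bound for the price of universality in $p$.

### 1.3. Organization of Material

Section 2 collects the facts about wavelets that we use. Section 3 contains two lemmas on envelopes of lines and the proof of Theorem 1.3. The encoder is described in Section 4 and analyzed in Section 5. Section 6 proves Theorem 1.2, and Section 7 discusses the results. Appendix A shows that the factor $\sqrt{\log n}$ is already forced by the binomial cascade.

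## 2. WAVELET DECOMPOSITIONS AND TREE CLASSES

We use periodized tensor product Haar or Daubechies wavelets. For $I=2^{-j}(k+[0,1)^d)$, the functions $\psi_I^v$ are the periodizations of the $2^d-1$ wavelets $\psi^v(2^j\cdot-k)$. The root cube also carries the constant function. An integrable function is determined by its coefficients. Put
$$b_{j,p}(f):=\big\|(a_{I,p}(f))_{I\in\mathcal D_j}\big\|_{\ell_p},\qquad Sf:=\Big(\sum_Ic_I(f)^2\chi_I\Big)^{1/2}.$$

We need three standard facts. First, since the wavelets are bounded and compactly supported, there is a $C_0\ge1$ such that
$$\|f_{\mathcal D_j}\|_p\le C_0\,b_{j,p}(f),\qquad b_{j,p}(f)\le C_0\|f\|_p,\qquad1\le p\le\infty. \tag{2.1}$$
Second, we have the Littlewood–Paley equivalence [9]
$$\|f\|_p\asymp\|Sf\|_p,\qquad1<p<\infty, \tag{2.2}$$
with constants depending on $p$. Third, Temlyakov's inequality ([12]; see [4, Theorem 3.2]) states that for finite $\Lambda$,
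$$\|f_\Lambda\|_p\le C_p(\#\Lambda)^{1/p}\max_{I\in\Lambda}a_{I,p}(f),\qquad1\le p<\infty. \tag{2.3}$$

The next lemma is the argument of [4, Theorem 4.1], in the form we need.

**LEMMA 2.1.** *Let $f\in\rho U_{p,r}$ and $u\in L_1$. If $a_{I,p}(u)\le\min(a_{I,p}(f),\eta)$ for all $I$, then $\|u\|_p\le C(p,r,\rho)\,\eta^{\lambda r}$.*

*Proof.* The set $\Lambda_k:=\{I:2^{-k-1}\eta<a_{I,p}(u)\le2^{-k}\eta\}$ has at most $(2^{k+1}\rho/\eta)^\lambda$ elements. Since $1-\lambda/p=\lambda r$, (2.3) gives $\|u_{\Lambda_k}\|_p\le C(2^{-k}\eta)^{\lambda r}$. Hence $\sum_{k\ge0}u_{\Lambda_k}$ converges in $L_p$ and satisfies the stated bound. Its sum has the same coefficients as $u$. ■

## 3. SIMULTANEOUS APPROXIMATION

From now on we write $\theta=1/p$. Thresholding in $L_p$ at $2^{-t}$ keeps a cube of level $j$ when $c_I\ge2^{-(t-\theta dj)}$. Each thresholding rule thus corresponds to a line $x\mapsto t-\theta x$, and a family of rules to the upper envelope of its lines.

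For a nonempty compact set $F\subset[0,1]\times\mathbb R$, let
$$\Phi_F(x):=\max_{(\theta,t)\in F}(t-\theta x).$$
Let $N_\delta(\Theta)$ be the number of intervals $[k\delta,(k+1)\delta)$, $k\in\mathbb Z$, that meet $\Theta$. The following lemma is a version of the classical square root law for polygonal approximation of convex curves [5]; compare [1].

**LEMMA 3.1.** *Let $F\subset\Theta\times\mathbb R$ be nonempty and compact, with $\Theta\subset[0,1]$, and let $X,\delta>0$. There is a set $G\subset F$ such that*
$$\#G\le\delta X+N_\delta(\Theta),\qquad\Phi_G\ge\Phi_F-1\ \text{ on }[0,X].$$
*In particular, one can take $\#G\le2\sqrt X+1$.*

*Proof.* For each $x\in[0,X]$ choose a maximizer $(\theta_x,t_x)$. Adding the inequalities that express maximality at $x$ and at $y$ gives $(\theta_x-\theta_y)(y-x)\ge0$. Thus $\theta_x$ is nonincreasing, and the label $(\lfloor\delta x\rfloor,\lfloor\theta_x/\delta\rfloor)$ takes at most $\delta X+N_\delta(\Theta)$ values.

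For each label choose one point $y$ with that label, and put $(\theta_y,t_y)$ in $G$. If $x$ has the same label as $y$, then
$$\Phi_F(x)=t_x-\theta_xy+\theta_x(y-x)\le t_y-\theta_yx+(\theta_x-\theta_y)(y-x)\le\Phi_G(x)+1.$$
For the last assertion take $\delta=X^{-1/2}$. ■

We next construct functions for which many lines are needed. A *chain* is a sequence $0<\theta_1<\dots<\theta_M\le1$. We write $p_i:=1/\theta_i$ and $\Delta_i:=\theta_{i+1}-\theta_i$. Given a chain, $B\ge1$, an integer $h\ge0$, and $u_M\in\mathbb R$, set
$$m:=2^{dh},\qquad j_M:=h,\qquad j_i:=j_{i+1}+\lceil2B/\Delta_i\rceil,\qquad\ell_i(\theta):=u_i+\theta dj_i .$$
The numbers $u_{M-1},\dots,u_1$ are chosen so that $\ell_i$ and $\ell_{i+1}$ agree at $(\theta_i+\theta_{i+1})/2$.

Let $\Lambda_i$ consist of the $m$ cubes of level $j_i$ in $[0,2^{h-j_i})^d$. Fix one wavelet type $v$ and put, with arbitrary signs,
$$f=\sum_{i=1}^Mf_i,\qquad f_i=2^{-u_i}\sum_{I\in\Lambda_i}\pm\psi_I^v. \tag{3.1}$$

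**LEMMA 3.2.** *The smallest tree containing $\Lambda_i$ has at most $2m+j_i-h$ nodes. For $I\in\Lambda_k$ we have $a_{I,p_i}(f)=2^{-\ell_k(\theta_i)}$, and*
$$\ell_k(\theta_i)\ge\ell_i(\theta_i)+B|k-i|. \tag{3.2}$$

*Proof.* The tree is a path of $j_i-h$ nodes followed by a complete tree with $m$ leaves. The formula for $a_{I,p_i}$ follows from the definitions. The function $\ell_l-\ell_{l+1}$ has slope at least $2B/\Delta_l$ and vanishes at the midpoint of $[\theta_l,\theta_{l+1}]$. It is therefore at most $-B$ for $\theta\le\theta_l$, and at least $B$ for $\theta\ge\theta_{l+1}$. Telescoping gives (3.2). ■

*Proof of Theorem 1.3.* We begin with (ii). For $\theta\in[0,1]$, let $|u|_\theta$ denote either $\|Su\|_{1/\theta}$ or $\sup_jb_{j,1/\theta}(u)$. Both are monotone in the $c_I(u)$.

If $u\ne0$ has depth $J$, then $\log|u|_\theta$ is convex in $\theta$ by Hölder's inequality. Its slopes lie in $[-dJ,0]$, because a function $\varphi$ that is constant on the cubes of level $J$ satisfies
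$$\|\varphi\|_{1/\theta'}\le\|\varphi\|_{1/\theta}\le2^{dJ(\theta'-\theta)}\|\varphi\|_{1/\theta'},\qquad\theta<\theta'.$$

Let $\mathcal F$ be the finite family of all sets, or of all trees, with at most $n$ cubes of levels less than $J$. We may assume that $f\ne f_\Lambda$ for all $\Lambda\in\mathcal F$. Then
$$e(\theta):=\min_{\Lambda\in\mathcal F}\log|f-f_\Lambda|_\theta$$
is continuous. Lemma 3.1, applied to the graph of $-e$, gives at most $2\sqrt{dJ}+1$ points $\theta_i$ such that
$$\min_i\big(e(\theta_i)+x\theta_i\big)\le e(\theta)+x\theta+1,\qquad\theta\in[0,1],\ x\in[0,dJ].$$

Choose a minimizing set at each $\theta_i$, and let $\Lambda^*$ be the union of these sets. It is a tree if $\mathcal F$ consists of trees. We may assume that $e^*(\theta):=\log|f-f_{\Lambda^*}|_\theta$ is finite. By monotonicity, $e^*(\theta_i)\le e(\theta_i)$. Given $\theta$, let $-x\in[-dJ,0]$ be the slope of a supporting line of $e^*$ at $\theta$. Then
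$$e^*(\theta)+x\theta\le\min_i\big(e^*(\theta_i)+x\theta_i\big)\le e(\theta)+x\theta+1.$$

If $g$ is supported on a set (respectively, a tree) $\Lambda$ of at most $n$ cubes, then $c_I(f-f_\Lambda)\le c_I(f-g)$ for all $I$. Removing from $\Lambda$ the cubes of level at least $J$ does not change $f_\Lambda$. Hence
$$|f-f_{\Lambda^*}|_\theta\le2|f-g|_\theta,\qquad0\le\theta\le1. \tag{3.3}$$
With the first choice of $|\cdot|_\theta$, (2.2) gives the bounds with $C_p$. With the second, (2.1) gives the bound with $2C_0^2J$. By monotonicity, the union of the two sets $\Lambda^*$ satisfies both.

For (i), write $f=f'+f''$, where $f'$ collects the levels less than $n$. Let $\mathcal T$ be the tree constructed above for $f'$, with $J=n$ and $|u|_\theta=\|Su\|_{1/\theta}$. Any $g$ supported on a tree with at most $n$ nodes has depth $n$. So (3.3) gives
$$|f-f_{\mathcal T}|_\theta\le2|f'-g|_\theta+|f''|_\theta\le3|f-g|_\theta,$$
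and (2.2) applies.

For (iii), let $J':=J$ in the case of $\sigma_n$, and $J':=\min(J,n)$ in the case of $t_n$. Let $m=2^{dh}$ be the largest power of $2^d$ not exceeding $n/4$, so that $h<J/2$. Put $B:=\log(8C_0^2A)$, and let $M\ge1$ be the largest integer with $9BM(M-1)\le J'/2$. Then $M\ge\sqrt{J'/(36B)}$.

Take $f$ as in (3.1), with $\theta_i=\frac14+\frac i{4M}$ and $u_M=0$. Since
$$j_1-h=(M-1)\lceil8BM\rceil\le J'/2,$$
the function $f$ has depth $J$. By Lemma 3.2, each $f_i$ is a competitor in the definition of $\sigma_n$, respectively $t_n$. With $\beta_i:=m^{\theta_i}2^{-\ell_i(\theta_i)}$, (2.1) and (3.2) give
$$\|f-f_i\|_{p_i}\le C_0\beta_i\sum_{k\ne i}2^{-B|k-i|}\le4C_02^{-B}\beta_i .$$
Any $g$ as in (iii) therefore satisfies $b_{j_i,p_i}(f-g)\le\beta_i/2$. This forces $c_I(g)\ne0$ on at least half of each $\Lambda_i$, and so on at least $Mm/2$ cubes. ■

## 4. AN ENCODING ALGORITHM FOR ALL METRICS

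### The Encoder

*Packets.* For $\theta\in(0,1]$ and an integer $t\ge0$, let $q_I^v$ be $2^t|I|^\theta c_I^v(f)$ rounded toward zero. These integers vanish outside $\mathcal T:=\mathcal T_{1/\theta}(f,2^{-t})$. Define the cost
$$\kappa(\theta,t):=\#\mathcal T+\sum_{I,v}\log(1+|q_I^v|)\in[0,\infty].$$
It is nonincreasing in $\theta$.

When $\theta$ is rational and the cost is finite, the *packet* $(\theta,t)$ lists $\theta$ and $t$, then $\mathcal T$, and then the $q_I^v$ for $I\in\mathcal T$. Each integer $q$ is written in a prefix code of length $O(1+\log(1+|q|))$. As in [4], the tree takes $1+2^d\#\mathcal T$ bits: one for the root, and one for each child of each node, level by level. Packets are thus self-delimiting.

*Channels.* A channel is specified by a nonempty set $\Theta\subset(0,1]$, an integer $R\ge1$, and a type, *deep* or *shallow*. It runs in stages $k=1,2,\dots$. At stage $k$, put $m:=2^k$ and $\bar\theta:=\lceil dm\theta\rceil/(dm)$, and let
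$$F_k:=\{(\bar\theta,t):\ \theta\in\Theta,\ t\in\{0,\dots,Rk\},\ \kappa(\bar\theta,t)\le m\}.$$
Put $X_k:=dm$ for a deep channel and $X_k:=Rk$ for a shallow one. Let $G_k$ be a smallest subset of $F_k$ such that
$$\Phi_{G_k}\ge\Phi_{F_k}-1\quad\text{on }[0,X_k], \tag{4.1}$$
with $G_k:=\emptyset$ if $F_k$ is empty.

The channel sends the packets in $G_k$, each preceded by a one, and ends the stage with a zero. Stage $k$ takes at most $C_R2^k(1+\#G_k)$ bits.

**LEMMA 4.1.** *Every channel satisfies $\#G_k\le\min(Rk+1,\#\Theta)$. A shallow channel also satisfies $\#G_k\le\delta Rk+2N_\delta(\Theta)$ for all $\delta\ge2^{-k}$.*

*Proof.* The envelope is unchanged if we keep only the smallest $\bar\theta$ for each $t$, or only the largest $t$ for each $\bar\theta$. The last bound follows from Lemma 3.1, since rounding moves each point of $\Theta$ to the right by less than $\delta$. ■

*The bitstream.* The encoder runs a countable list of channels. Channel number $i$ occupies the positions that are odd multiples of $2^{i-1}$, and $E_nf$ consists of the first $n$ bits.

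### The Decoder

The decoder collects all complete packets among the bits received. For each level $j$ it selects a packet that maximizes $t-\theta dj$, and sets
$$c_I^v(g):=2^{-t}|I|^{-\theta}q_I^v,\qquad I\in\mathcal D_j .$$
If no packet is complete, it sets $g:=0$. In either case $g=D_nE_nf$ is a finite wavelet sum, and rounding toward zero gives
$$c_I(f-g)\le c_I(f),\qquad I\in\mathcal D. \tag{4.2}$$
Moreover, for every nonempty set $G$ of received packets,
$$c_I(f-g)\le2^{-\Phi_G(dj)},\qquad I\in\mathcal D_j. \tag{4.3}$$

## 5. PERFORMANCE OF THE ENCODER

**THEOREM 5.1.** *Fix $\Theta$, a type, and $0\le\gamma\le1$. Suppose that the list contains the channels with this set and type for every $R$, and that they satisfy $\#G_k\le C_Rk^\gamma$ for all $f$ and $k$. Let $1/p\in\Theta$ and $r,\rho>0$. Then*
$$\|f-D_nE_nf\|_p\le C\big(n/(\log n)^\gamma\big)^{-r},\qquad n\ge2,$$
*for all $f\in\rho U_{p,r}$ if the type is deep, and for all $f\in\rho V_{p,r}$ if it is shallow. The constant does not depend on $f$ or $n$.*

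*Proof.* Let $\theta:=1/p$ and $g:=D_nE_nf$. Every integer $q$ satisfies $\log(1+|q|)\le\#\{l\ge0:2^l\le|q|\}$. Hence, for some $C_1\ge1$,
$$\kappa(\theta,t)\le(1+2^d)\sum_{l\ge0}\#\mathcal T_p(f,2^{l-t})\le C_12^{\lambda t}.$$

Fix a channel with $R\ge p\,(1/\lambda+\log(2+\rho C_0))$. For some $C_2\ge1$, its first $k$ stages lie within the first $C_22^kk^\gamma$ bits of the stream. For large $n$, choose $k$ so that $m=2^k$ satisfies
$$m\le\frac n{C_2(\log n)^\gamma}<2m .$$
Then stage $k$ has been received. Put $t:=\lfloor(k-\log C_1)/\lambda\rfloor$, which lies in $[0,Rk]$ for large $n$. We have $\kappa(\bar\theta,t)\le\kappa(\theta,t)\le m$, and so $(\bar\theta,t)\in F_k$.

Consider a cube $I\in\mathcal D_j$ with $a_{I,p}(f)\ge2^{-t}$. It belongs to a tree with at most $m$ nodes, so $j<m$. If $f\in\rho V_{p,r}$, then also $c_I(f)\le\rho C_0$, which gives
$$dj\le p\,(t+\log(\rho C_0))\le Rk .$$
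In both cases $dj\le X_k$. By (4.1),
$$\Phi_{G_k}(dj)\ge t-\bar\theta dj-1\ge t-\theta dj-2,$$
and (4.3) gives $a_{I,p}(f-g)\le2^{2-t}$. For all other cubes this bound follows from (4.2). Lemma 2.1 now yields
$$\|f-g\|_p\le C2^{-t\lambda r}\le Cm^{-r}.$$
For the finitely many remaining $n$, use (4.2) and Lemma 2.1 with $\eta=\rho$. ■

Recall that the packing dimension of a set is the infimum of those $\alpha$ for which it is a countable union of bounded sets of upper box dimension at most $\alpha$ [6]. The map $p\mapsto1/p$ preserves packing dimension, null sets, and category.

*Proof of Theorem 1.1.* We apply Lemma 4.1 and Theorem 5.1 to several families of channels. Deep channels with $\Theta=(0,1]$ give (1.2). Deep channels with $\Theta=\{1/p\}$ give the assertion for $p\in\mathcal P_0$.

Suppose next that $N_\delta(\Theta)\le C\delta^{-\gamma/(1-\gamma)}$ for $\delta\le1$. Taking $\delta=k^{\gamma-1}$ shows that shallow channels on $\Theta$ satisfy $\#G_k\le C_Rk^\gamma$. The set $(0,1]$ satisfies this hypothesis with $\gamma=1/2$, which gives (1.3). Finally, $\{1/p:p\in\mathcal P_1\}$ is a countable union of sets that satisfy it with the prescribed $\gamma$. Altogether we have used countably many channels. ■

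## 6. LOWER BOUNDS FOR ARBITRARY ENCODERS

Fix an encoder $E$ and put
$$\mathbf d_n(K)_p:=\sup\{\|f-f'\|_p:\ f,f'\in K,\ E_nf=E_nf'\}.$$
By the triangle inequality, $\mathbf d_n(K)_p\le2\mathbf D_n(K,E)_p$.

Let $U^\circ_{p,r}$ consist of the finite wavelet sums for which the inequality in (1.1) is strict for every $\eta$, and let $V^\circ_{p,r}:=U^\circ_{p,r}\cap V_{p,r}$. To a chain we attach the quantities
$$W:=\sum_{l<M}\frac{\theta_{l+1}-\theta_1}{\Delta_l},\qquad Z:=\sum_{l<M}\frac1{\Delta_l}.$$
They satisfy $M-1\le W\le Z$. In the construction (3.1), $Z$ controls the depth and $W$ controls the spread of the rates $r$.

The next lemma applies the classical hypercube argument to a cube that lies in $M$ of our classes at once.

**LEMMA 6.1.** *Given $0<r_-<r_+$, there are $\epsilon>0$, $0<c\le1$, and $m_0$ with the following property. Let $m\ge m_0$ be a power of $2^d$. Let a chain satisfy $W\le\epsilon\log m$ and $Z\le\sqrt m$, and let $n\le Mm/6$. Then*
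$$\mathbf d_n(U^\circ_{p_i,r})_{p_i}\ge cm^{-r}$$
*for some $i$ and some $r\in[r_-,r_+]$. If also $Z\le\epsilon\log m$, the same holds with $V^\circ$ in place of $U^\circ$.*

*Proof.* Put $L:=\log m=dh$, and let
$$B:=3(r_++1),\qquad r_0:=\frac{r_-+r_+}2,\qquad\epsilon:=\frac{r_+-r_-}{24dB}.$$
Consider the $2^{Mm}$ functions (3.1) with $u_M=r_0L$.

*Step 1: the rates.* The line $\phi_i(\theta):=\ell_i(\theta)-\theta L$ has slope
$$x_i:=d(j_i-h)\le3dB\sum_{i\le l<M}1/\Delta_l,$$
and $\phi_M\equiv r_0L$. By (3.2), $\phi_i(\theta_i)\le r_0L$ and
$$\phi_{i+1}(\theta_{i+1})\le\phi_i(\theta_{i+1})=\phi_i(\theta_i)+x_i\Delta_i .$$
Since $\sum_{i<M}x_i\Delta_i\le3dBW$, we obtain
$$r_0L-\tfrac18(r_+-r_-)L\le\phi_i(\theta_i)\le r_0L. \tag{6.1}$$
Define $\lambda_i$ by $2^{\lambda_i\ell_i(\theta_i)}=4m$. Then
$$r_i:=\frac1{\lambda_i}-\theta_i=\frac{\phi_i(\theta_i)-2\theta_i}{L+2}$$
lies in $[r_-,r_+]$ if $m_0$ is large.

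*Step 2: membership.* For large $m_0$, each $\Lambda_k$ generates a tree with at most $2m+3BZ\le3m$ nodes. By (3.2), $\mathcal T_{p_i}(f,\eta)$ is empty when $\eta>2^{-\ell_i(\theta_i)}$.

If $\eta=2^{-\ell_i(\theta_i)-y}$ with $y\ge0$, then at most $1+2y/B$ of the sets $\Lambda_k$ reach the threshold. Since $2/B\le\frac23\lambda_i\le\lambda_i\ln2$,
$$\#\mathcal T_{p_i}(f,\eta)\le3m(1+2y/B)<4m\,2^{\lambda_iy}=\eta^{-\lambda_i}.$$
Thus $f\in U^\circ_{p_i,r_i}$ for every $i$ and every choice of signs.

If $Z\le\epsilon L$, then $x_i\le(r_+-r_-)L/8$. So (6.1) gives $u_i=\phi_i(0)\ge r_-L$, and
$$\|f\|_\infty\le C_0(1+\epsilon L)m^{-r_-}\le1$$
for large $m_0$. In this case $f\in V^\circ_{p_i,r_i}$ for every $i$.

*Step 3: counting.* At least $2^{5Mm/6}$ sign patterns receive the same bitstream. A Hamming ball of radius $Mm/4$ contains at most $2^{0.82Mm}$ patterns. Hence two functions $f,f'$ with the same bitstream differ in more than $m/4$ signs on some $\Lambda_i$. By (2.1),
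$$\|f-f'\|_{p_i}\ge2C_0^{-1}(m/4)^{\theta_i}(4m)^{-r_i-\theta_i}\ge cm^{-r_i}.\qquad■$$

We now remove the dependence of the constants in (1.4) on $p$ and $r$.

**LEMMA 6.2.** *The set $\{1/p:p\in\mathcal P_U(E,w)\}$ is a countable union of sets $\Theta$, each of which admits $\epsilon,C,n_0>0$ with the following property. For $n\ge n_0$, every chain in $\Theta$ with*
$$W\le\epsilon\log n,\qquad Z\le n^{1/4} \tag{6.2}$$
*has length $M\le Cw(n)$. The same holds for $\mathcal P_V(E,w)$, with (6.2) replaced by*
$$Z\le\epsilon\log n. \tag{6.3}$$

*Proof.* Fix $p\in\mathcal P_U(E,w)$. For a finite sum $f$, the strict inequality in (1.1) needs to be checked only when $\eta$ is one of the finitely many nonzero numbers $a_{I,p}(f)$. Membership in $U^\circ_{p,r}$ is therefore an open condition on $r$. It follows that $r\mapsto\mathbf d_n(U^\circ_{p,r})_p$ is lower semicontinuous. Consequently the sets
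$$\{r>0:\ \mathbf d_n(U^\circ_{p,r})_p\le A(n/w(n))^{-r}\text{ for all }n\ge A\},\qquad A\in\mathbb N,$$
are closed in $(0,\infty)$, and by (1.4) they cover it. By Baire's theorem, one of them contains an interval $[r_-,r_+]$ with rational endpoints $r_-<r_+$. We group the points $1/p$ according to the triple $(A,r_-,r_+)$.

For one such group $\Theta$, let $\epsilon$ be half the constant of Lemma 6.1. Given a chain satisfying (6.2), let $m$ be the least power of $2^d$ with $m\ge6n/M$. Since $M\le1+\epsilon\log n$, we have $m\ge\sqrt n$ for large $n$, and Lemma 6.1 applies. It gives $cm^{-r}\le A(n/w(n))^{-r}$ for some $r\ge r_-$. Hence
$$\frac n{w(n)}\le(A/c)^{1/r_-}m\le\frac{Cn}M .$$

The proof for $\mathcal P_V$ is the same, since (6.3) implies (6.2) for large $n$. ■

*Proof of Theorem 1.2.* It suffices to prove each assertion for one set $\Theta$ from Lemma 6.2.

(i) Every fixed chain satisfies (6.3) for large $n$. Hence $\#\Theta\le C$.

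(iii) and (iv). Let $\delta_n:=2Cw(n)/(\epsilon\log n)$. A chain of $\lceil2Cw(n)\rceil$ points with all gaps at least $\delta_n$ satisfies (6.3). So $\Theta$ contains no such chain when $n\ge n_0$. Selecting a point from every second occupied grid interval, we conclude that
$$N_{\delta_n}(\Theta)\le4Cw(n).$$

In case (iii), $\delta_nN_{\delta_n}(\Theta)\to0$. The closure of $\Theta$ thus has measure zero, and so is nowhere dense. In case (iv), we have $N_{\delta_n}(\Theta)\le C'\delta_n^{-\gamma/(1-\gamma)}$, while $\delta_n\to0$ and $\delta_{n+1}/\delta_n\to1$. The upper box dimension of $\Theta$ is therefore at most $\gamma/(1-\gamma)$.

(ii) Suppose that $\Theta$ has positive upper box dimension. We shall find long chains in $\Theta$ that accumulate geometrically at their left end.

For some $\alpha>0$ and infinitely many $s$, the first $s$ binary digits of the points of $\Theta\setminus\{1\}$ form a family of at least $2^{\alpha s}$ words. Call position $k$ of a word $\omega$ *marked* if $\omega_k=0$ and some word of the family begins with $\omega_1\cdots\omega_{k-1}1$. The first position at which two words differ is marked in exactly one of them. So a word is determined by its marks.

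Choose $0<\beta<1/2$ with binary entropy less than $\alpha$. There are fewer than $2^{\alpha s}$ sets of at most $\beta s$ positions. Hence some word $\omega$ has marks $k_1<\dots<k_N$ with $N>\beta s$.

Let $\theta_*\in\Theta$ begin with $\omega$, and let $\theta_*+z_i\in\Theta$ begin with $\omega_1\cdots\omega_{k_i-1}1$. For $i<N$, the dyadic interval with address $\omega_1\cdots\omega_{k_{i+1}-1}1$ lies between these two points. Therefore
$$2^{-s}\le2^{-k_{i+1}}<z_i<2^{1-k_i},\qquad i<N,$$
and $z_{i+3}<z_i/2$ whenever $i+3<N$.

Put $M:=\lceil s\min(\beta/3,\epsilon)\rceil$. Arrange $\theta_*$ and the points $\theta_*+z_{3l}$, $1\le l<M$, in increasing order. This chain has $\Delta_l\ge(\theta_{l+1}-\theta_1)/2$ for every $l$, so
$$W\le2(M-1)\le2\epsilon s,\qquad Z\le\sum_{l<M}2/z_{3l}\le2^{s+2}.$$
It satisfies (6.2) with $n=2^{4s+8}$. Hence $w(n)\ge M/C\ge c'\log n$ for infinitely many $n$, which is a contradiction. ■

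## 7. DISCUSSION AND CONCLUSION

The two prices reflect the depth at which significant coefficients can occur. For a bounded function in a tree class, an approximation with $m$ nodes needs only $O(\log m)$ levels. Over that range, $O(\sqrt{\log m})$ lines approximate any envelope. Without boundedness a tree can reach depth $m$, and each of $\log m$ precision levels may call for its own exponent.

The extra bits must be stored, but they need not all be sent once a user has announced the metric and the class. In the proof of Theorem 5.1, the sets
$$\{x:\ t'-\theta'x\ge t-\bar\theta x-1\},\qquad(\theta',t')\in G_k,$$
cover $[0,X_k]$. Each is a half-line, the whole line, or empty, so two of them suffice. A server can therefore send two packets, of total length $O(m)$, and the user obtains the optimal error $O(m^{-r})$.

Our encoding results concern $p<\infty$, and their constants are not uniform in $p$. We have not analyzed running time. Theorem 1.2 rules out bounds that hold for all large $n$, but does not assert failure at every $n$. It would be interesting to characterize the sets of exponents, necessarily of dimension zero, that can be served on the classes $U_{p,r}$ at a given price $w(n)=o(\log n)$.

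## APPENDIX

### A. The Binomial Cascade

The functions (3.1) depend on the bit budget. We show here that the factor $\sqrt{\log n}$ also appears for a fixed, classical multifractal function.

Let $d=1$ and $0<\alpha<\beta<1$. If $I\in\mathcal D_j$ is reached from the root by $k$ left steps and $j-k$ right steps, put $\mu_I:=\alpha^k\beta^{j-k}$. Consider the bounded function
$$f=\sum_I\varepsilon_I\mu_I\psi_I,\qquad\varepsilon_I=\pm1 .$$
For the Haar system, with $\alpha+\beta=1$ and equal signs, $f$ is Lebesgue's singular function up to an affine change of its values.

For $\theta\in[0,1]$, define $\lambda(\theta)>0$ and $\pi(\theta)$ by
$$\alpha^\lambda+\beta^\lambda=2^{\theta\lambda},\qquad\pi=\frac{\alpha^\lambda}{\alpha^\lambda+\beta^\lambda}.$$
Differentiation gives $d\theta/d\lambda=-H(\pi)/\lambda^2<0$, where $H$ is the binary entropy. Hence $\lambda$ and $\pi$ are smooth on $[0,1]$, with nonvanishing derivatives. Put $r(p):=1/\lambda(1/p)-1/p>0$.

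With $\theta=1/p$, we have
$$a_{I,p}(f)^\lambda=\pi^k(1-\pi)^{j-k}=:\nu_\theta(I),$$
where $\nu_\theta$ is a Bernoulli probability measure. For $0<y\le1$, the maximal dyadic intervals with $\nu_\theta(I)<y$ partition $[0,1)$, and each has measure at least $cy$. Their number exceeds by one the size of the tree $\{I:\nu_\theta(I)\ge y\}$.

It follows that for every $p$, the function $f$ lies in a multiple of $V_{p,r(p)}$. The rate $n^{-r(p)}$ is thus attainable for each $p$ separately, and (1.3) holds for all $p$ together.

**THEOREM A.1.** *We have*
$$\limsup_{n\to\infty}\big(n/\sqrt{\log n}\big)^{r(p)}\|f-g_n\|_p>0\quad\text{for almost every }p\in(1,\infty)$$
*in each of the following cases:*

(a) *for any signs, if each $g_n$ is a sum of at most $n$ wavelets;*

(b) *almost surely for independent uniform signs, if $g_n=D_nE_nf$ for a fixed encoder and fixed decoders independent of $p$.*

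*Proof.* Fix $K\in\mathbb N$. For large $n$, put $m:=\lceil Kn/\sqrt{\log n}\rceil$ and $L:=\log m$.

The partition above, with $y=1/m$, consists of intervals of levels $j\in[cL,CL]$, uniformly in $\theta$. By Kolmogorov's maximal inequality, those with $|k-\pi(\theta)j|\le\sqrt{CL}$ have total $\nu_\theta$-measure at least $1/2$. Call this family $\Lambda(\theta)$. It has at least $m/2$ members, and they satisfy $|k/j-\pi(\theta)|\le C'/\sqrt L$. Hence there is a $C_1$ such that $\Lambda(\theta)$ and $\Lambda(\theta')$ have no common member when $|\theta-\theta'|>C_1/\sqrt L$. We then call $\theta$ and $\theta'$ *separated*.

Let $\Gamma$ be the set of multiples of $1/L$ in $[0,1]$. Call $\theta\in\Gamma$ *served* if the coefficient of $\psi_I$ in $g_n$ is nonzero and has sign $\varepsilon_I$ for at least three quarters of the $I\in\Lambda(\theta)$. We claim that, for large $n$, any set of pairwise separated served points has at most $32n/m$ elements.

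In case (a), $M$ such points require $3Mm/8$ nonzero coefficients, which proves the claim. In case (b), fix one of the at most $2^n$ outputs of $D_n$ and a set of $M>32n/m$ separated points. By Hoeffding's inequality, this output serves them all with probability at most $e^{-Mm/16}\le e^{-2n}$. There are at most $2m\le2n$ subsets of $\Gamma$. The claim follows almost surely, for all $K$, from the Borel–Cantelli lemma.

Let $Y_n$ be the set of $\theta\in(0,1)$ for which $\theta':=\lfloor\theta L\rfloor/L$ is served. Every served point is within $C_1/\sqrt L$ of a maximal separated set of served points. So, for large $n$,
$$|Y_n|\le\frac{Cn}{m\sqrt L}\le\frac{C'}K,$$
with $C'$ independent of $K$.

If $\theta\notin Y_n$, then $c_I(f-g_n)\ge\mu_I$ for at least $m/8$ intervals $I\in\Lambda(\theta')$. These intervals are disjoint. Since $0\le\theta-\theta'\le1/L$ and their levels are at most $CL$, they satisfy $|I|^\theta\mu_I\ge cm^{-1/\lambda(\theta)}$. By (2.2), with $p=1/\theta$,
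$$\|f-g_n\|_p\ge c_pm^{-r(p)}.$$

If the upper limit in the theorem vanishes at $p$, then $1/p$ must lie in $Y_n$ for all large $n$. The set of such $1/p$ has measure at most $C'/K$, and $K$ is arbitrary. ■

The partitions in this proof are Tunstall's parsings [13] of the Bernoulli sources $\nu_\theta$. The count of $\sqrt L$ distinguishable sources is the mechanism behind Rissanen's lower bound for universal lossless coding [11]. Here the unknown metric plays the role of the unknown source.
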